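# Regularity of T-optimal designs via cross ratios and hypercontractivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of T-optimal designs, and most algorithms for computing them, assume that the rival model has a unique least-squares fit. We determine when this regularity assumption holds for a basic non-linear task: deciding whether a mixture of Michaelis-Menten terms can be reduced to $n$ terms. The answer depends on a single cross ratio $\kappa$ of the design interval and the parameter interval.

All informative designs are regular, for all mixtures, if and only if $\kappa\le 7+4\sqrt3$. This constant does not depend on $n$. For a fixed mixture with positive density and large $n$, the threshold is $97+56\sqrt3$. The T-optimal design itself has a third sharp threshold $\kappa_*\approx4562$. Below it, the design is unique and regular, with $2n+1$ support points and explicit weights. Above it, no T-optimal design is regular, and the duality with Chebyshev approximation fails by a fixed factor. For sums of exponentials, we prove that on any bounded ranges all informative designs are regular once $n$ exceeds an explicit bound.

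## 1 Introduction

### 1.1 Motivation

Kinetic data are often described by sums of Michaelis-Menten terms $V_jy/(K_j+y)$ or by sums of decaying exponentials. An experimenter then needs to know whether $n$ terms are enough. A T-optimal design chooses experiments for which the best $n$-term fit to a richer model is as poor as possible.

A design is called *regular* if this fit is unique. Regularity makes the T-criterion differentiable and links it to uniform approximation. Mogalle, Seufert, Schwientek, Bortz and Küfer [15] require it in every iteration to prove convergence of their 2-ADAPT-MD algorithm. They close with two unresolved difficulties: the uniqueness assumption, and the need to solve non-convex sub-problems globally. In this article we ask when these difficulties actually occur.

### 1.2 Literature

The T-criterion is due to Atkinson and Fedorov [1]. Dette and Titoff [9, Theorem 2.1] identify its optimal value with the squared error of best uniform approximation. Their proof uses the equivalence theorem in its form for regular designs. Braess and Dette [7] make uniqueness an explicit hypothesis and remark that it is hard to check. We know of no earlier criterion for it that covers rational or exponential rivals of arbitrary order.

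Uniqueness of least-squares fits has also been studied in approximation theory, see [6]. For rational approximation of Markov functions in $L^2$ of the unit circle, Baratchart and Wielonsky [3] proved uniqueness under a restriction on the support. Baratchart, Stahl and Wielonsky [2] and Baratchart and Yattselev [4] proved uniqueness for large degrees. These results concern one fixed norm. Here the norm ranges over all designs, or is selected by the optimization. For exponential sums, Kammler [12] studied least-squares fits to completely monotone functions, and Varah [16] gave examples of non-unique fits.

Our tools come from several sources. Section 2.2 adapts classical moment and exchange arguments [6, 14]. The sufficiency part of Theorem 10 uses Birkhoff's contraction argument [5], as Gautier, Hein and Tudisco [10] do for matrix norms. Section 4 uses asymptotics of orthogonal polynomials [8] and Weissler's hypercontractive inequality [17]. The condenser that appears there is familiar from Gonchar's work [11].

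### 1.3 Outline

Section 2 introduces the models. Section 3 treats all designs simultaneously, and Section 4 treats large $n$. For rational models we obtain the following three thresholds, each of them sharp.

| Property | Scope | Threshold for $\kappa$ | Result |
|---|---|---|---|
| all informative designs are regular | any $n$, all mixtures | $7+4\sqrt3\approx13.9$ | Theorem 11 |
| all informative designs are regular | positive density, large $n$ | $97+56\sqrt3\approx194$ | Theorem 16 |
| the T-optimal design is regular | positive density, large $n$ | $\kappa_*\approx4562$ | Theorem 19 |

Exponential sums are covered by Theorem 13. Section 5 contains two examples, and Appendix A states the published results that we use.

## 2 Preliminaries

### 2.1 The Models and the T-criterion

**Assumption 1.** Let $\mathcal X=[\gamma,\delta]$ and $I=[\alpha,\beta]$ be non-degenerate intervals. We consider two kernels:

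- (Rat) $k(x,t)=1/(x-t)$, where $\beta<\gamma$;
- (Exp) $k(x,t)=e^{xt}$, where $\beta\le0$.

Let $n\ge1$, and let $\mu$ be a finite positive measure on $I$ with more than $n$ support points. The two models are
$$f_1(x)=\int_I k(x,t)\,\mu(dt),\qquad f_2(x,\theta_2)=\sum_{j=1}^n v_jk(x,t_j).$$
The parameter $\theta_2=(v_j,t_j)_j$ lies in $\Theta_2=([0,\bar v]\times I)^n$, where $\bar v\min k>\max f_1$.

The substitution $x=1/y$, $t=-1/K$, $v=V/K$ turns a Michaelis-Menten term into $v/(x-t)$. In case (Rat) we put
$$\kappa=\frac{(\gamma-\alpha)(\delta-\beta)}{(\gamma-\beta)(\delta-\alpha)}>1 .$$

**Notation 2.** A *rival* is a function $g=f_2(\cdot,\theta_2)$. Its measure is $\lambda=\sum v_j\delta_{t_j}$ and its *residual* is $r=f_1-g$. It is *proper* if all $v_j$ are positive and the $t_j$ are distinct interior points of $I$. A design is a probability measure $\xi$ on $\mathcal X$. We write
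$$T(\xi)=\min_g\int r^2\,d\xi,\qquad T^*=\max_\xi T(\xi),\qquad E=\min_g\max_{\mathcal X}|r| .$$
A *reference* is a set $Y=\{x_0<\dots<x_{2n}\}\subset\mathcal X$. For a vector $d$, let $\operatorname{osc}d=\max d-\min d$.

**Definition 3.** A design is *informative* if $T(\xi)>0$, *T-optimal* if $T(\xi)=T^*$, and *regular* if only one rival attains $T(\xi)$. A proper rival is *stationary* for $\xi$ if
$$P_\xi(t)=\int r(x)k(x,t)\,\xi(dx)$$
vanishes together with its derivative at $t_1,\dots,t_n$.

Thus we identify parameters that differ only in the order of the terms.

We often count zeros, with multiplicity, by Theorem 21. Suppose that a positive measure $\lambda$ consists of $m_1$ atoms inside an interval carrying $\mu$ and $m_2$ atoms at its ends. Then $\mu-\lambda$ has at most $2m_1+m_2$ sign changes. Hence a residual has at most $2n$ zeros, and so does its derivative unless the residual is constant. The difference of two distinct rivals has at most $2n-1$ zeros.

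### 2.2 Levelled Fits and the Chebyshev Design

**Lemma 4 (Levelled Fits).** *For every reference $Y$ and every $e\in(0,\infty)^{2n+1}$, there is exactly one pair of a rival and a level $s>0$ with*
$$r(x_i)=(-1)^is\,e_i,\qquad i=0,\dots,2n.$$
*This rival is proper, and its ordered parameters and its level depend smoothly on $e$.*

*Proof.* Let $I'$ be a slightly larger interval with $I$ in its interior. Let $C$ be the closed convex cone generated by the vectors $(k(x_i,t))_i$, $t\in I'$. A supporting functional of $C$ is a non-zero function $P=\sum b_ik(x_i,\cdot)$ with $P\ge0$ on $I'$. It has at most $2n$ zeros, so $\int P\,d\mu>0$. Hence $(f_1(x_i))_i$ is an interior point of $C$.

The ray $(f_1(x_i)-(-1)^ise_i)_i$ meets the boundary of $C$ at some $s>0$. That point is represented by a positive measure $\lambda$ carried by the zeros of a supporting $P$, so $2m_1+m_2\le2n$. Its residual has $2n$ sign changes, which forces equality. Consequently $P$ has no further zeros, and its coefficients alternate strictly.

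Since $s\sum(-1)^ib_ie_i=\int P\,d\mu>0$, both $b_0$ and $b_{2n}$ are positive. Thus $P$ is positive as $t\uparrow x_0$ in case (Rat), and as $t\to\infty$ in case (Exp). It therefore has no simple zero at the right end of $I'$. As $m_2$ is even, we get $m_2=0$ and $m_1=n$.

To produce $2n$ sign changes, $\mu$ must have mass on both sides of every atom. Moreover, $g(x_0)<f_1(x_0)$ gives $v_j<\bar v$. So $\lambda$ defines a proper rival.

The difference of two solutions has at least $2n$ zeros, which proves uniqueness. Likewise, a null vector of the Jacobian in $(v,t,s)$ gives a combination of the functions $k(\cdot,t_j)$, $\partial_tk(\cdot,t_j)$ with $2n$ zeros. These functions form a Chebyshev system, so the Jacobian is invertible. ∎

It follows that *a design is informative if and only if it has at least $2n+1$ support points*. Indeed, no residual has $2n+1$ zeros. A smaller support can be extended to a reference, and we may let $e$ tend to zero on the support while keeping it equal to one elsewhere.

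**Lemma 5.** *If a residual $r$ has $2n$ sign changes, then $|r|$ has exactly one local maximum on each of its $2n+1$ nodal intervals. Exactly one rival $g^*$ attains $E$. It is proper, its extremal points form a reference $Y^*$, and $r^*(x_i)=(-1)^iE$ there.*

*Proof.* Between consecutive zeros of $r$, the derivative has an odd number of zeros. It has at most $2n$ in total, which gives the first claim.

Take $e=(1,\dots,1)$ and let $s^*$ be the supremum of the levels over all references. By compactness, some rival $g$ takes the residual values $(-1)^is^*$ on a reference. Suppose that $|r(x)|>s^*$. Exchange $x$ for the reference point in the same nodal interval, and let $\tilde g$ be the new levelled fit. Then $(-1)^i(\tilde g-g)\ge0$ on the new reference, with at least one strict inequality. So $\tilde g-g\ne0$ has $2n$ zeros, a contradiction.

Hence $\max|r|=s^*$. The same count excludes every other rival with error at most $s^*$. The first claim identifies the extremal set. ∎

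Given a reference and a proper rival, there is, up to a factor, one function
$$P(t)=\sum_{i=0}^{2n}(-1)^ic_i\,k(x_i,t)$$
with double zeros at $t_1,\dots,t_n$. As in Lemma 4, we may take all $c_i>0$, and then $P\ge0$. For weights $w_i>0$ on the reference, stationarity means
$$w_i\,r(x_i)=a\,(-1)^ic_i\quad\text{for some }a>0. \tag{1}$$
The sign of $a$ follows from $\int P_\xi\,d\mu=\int r^2d\xi>0$.

The *Chebyshev design* $\xi^C$ is the design on $Y^*$ whose weights are proportional to the coefficients $c_i$ of $g^*$.

**Proposition 6.** *We have $T^*\le E^2$. If some T-optimal design is regular, then $T^*=E^2$. If $T^*=E^2$, then $\xi^C$ is the only T-optimal design.*

*Proof.* Inserting $g^*$ gives the inequality. For a regular optimal design, the equivalence theorem [1] states that its fit satisfies $r^2\le T^*$ on $\mathcal X$. This gives equality. Finally, if $T(\xi)=E^2$, then $\xi$ has support $Y^*$ and $g^*$ is a best fit. Now (1) determines the weights. ∎

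## 3 Regularity of All Designs

### 3.1 Reduction to References

**Lemma 7.** *Let $\xi$ be informative. Every local minimizer of $\int r^2d\xi$ on $\Theta_2$ is proper and stationary, and its residual has $2n$ sign changes.*

*Proof.* If $v_j=\bar v$, then $r<0$ and decreasing $v_j$ improves the fit. So this case does not occur. By the first-order conditions, $P_\xi$ has double zeros at the $m_1$ interior atoms of $\lambda$ and zeros at the $m_2$ boundary atoms.

The non-zero measure $r\xi$ has at most $2m_1+m_2$ sign changes. Hence these are all the zeros of $P_\xi$, with exactly these multiplicities. Also
$$\int P_\xi\,d\mu=\int P_\xi\,d(\mu-\lambda)=\int r^2d\xi>0 .$$
Therefore $P_\xi>0$ on $I$ away from the atoms, and $P_\xi''>0$ at interior atoms.

Changing $\lambda$ by $\Delta$ changes the objective by
$$-2\int P_\xi\,d\Delta+\int\Big(\int k\,d\Delta\Big)^2d\xi .$$
Moving a boundary atom inwards makes this negative to first order. If $v_j=0$, so does placing a small mass at a point near $t_j$ where $P_\xi>0$. If two terms with positive coefficients share an interior atom, separate them by $\varepsilon$ while keeping their mean. The change is then $-c\varepsilon^2+o(\varepsilon^2)$ with $c>0$.

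So the minimizer is proper. Since $P_\xi$ has $2n$ zeros, $r$ has $2n$ sign changes. ∎

In particular, the fitted $t_j$ lie inside the convex hull of $\operatorname{supp}\mu$. Enlarging $I$ or $\bar v$ in the definition of $\Theta_2$ therefore does not change the minimizers.

**Lemma 8.** *Suppose that every design whose support is a reference has only one stationary rival. Then every informative design is regular, and all its local minimizers are global.*

*Proof.* Let $g$ be stationary for an informative design $\xi$, and let $\tilde g\neq g$ be a rival. The designs for which $g$ is stationary form a compact convex set defined by $2n$ moment conditions. Its extreme points have at most $2n+1$ support points [18]. On this set consider
$$\ell(\eta)=\int(\tilde r^2-r^2)\,d\eta .$$

At an extreme point with $2n+1$ support points, the hypothesis and Lemma 7 give $\ell>0$. At one with fewer points, stationarity and the Chebyshev property force $r=0$ on the support, so $\ell\ge0$.

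By the Krein-Milman theorem, $\ell\ge0$ on the whole set, and every design in the face $\{\ell=0\}$ is carried by the zeros of $r$. There are at most $2n$ of these. Hence $\ell(\xi)>0$. ∎

### 3.2 Rational Models

Assume (Rat) and fix a reference $Y$. Put
$$\omega(t)=\prod_i(x_i-t),\qquad\sigma_i=\prod_{j\ne i}|x_j-x_i|^{-1},\qquad\langle p,q\rangle=\int\frac{pq}{\omega}\,d\mu .$$
This is an inner product on the space $\mathcal P_n$ of real polynomials of degree at most $n$. Let $\mathcal K$ be its reproducing kernel. Gauss quadrature for $\mu/\omega$, with nodes $\tau_0,\dots,\tau_n\in I$ and node polynomial $\Pi$, gives
$$\mathcal K(x,x')=\Pi(x)\Pi(x')\sum_{l=0}^n\frac{b_l}{(x-\tau_l)(x'-\tau_l)},\qquad b_l>0. \tag{2}$$
Here $1/b_l$ is the quadrature weight multiplied by $\Pi'(\tau_l)^2$. In particular, $\mathcal K>0$ on $\mathcal X^2$.

A *denominator* of a rival is a positive multiple $q$ of $\prod(x-t_j)$. For $p\in\mathcal P_n$,
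$$\frac{(rqp)(z)}{\omega(z)}=\int\frac{(qp)(t)}{\omega(t)}\frac{\mu(dt)}{z-t}+\sum_i(-1)^i\sigma_i\frac{(rqp)(x_i)}{x_i-z}. \tag{3}$$
Indeed, the left side minus the integral is rational, vanishes at infinity, and has only the displayed poles. Comparing the coefficients of $1/z$ yields
$$\langle q,p\rangle=\sum_i(-1)^i\sigma_i\,(rqp)(x_i). \tag{4}$$
The function $P$ of Section 2.2 is $q^2/\omega$, so $c_i=\sigma_iq(x_i)^2$.

We also need a converse of (4). Suppose that $q\in\mathcal P_n$ is positive on $Y$, that all $e_i>0$, and that
$$\langle q,p\rangle=\sum_i\sigma_ie_i\,q(x_i)p(x_i)\qquad\text{for all }p\in\mathcal P_n. \tag{5}$$
*Then the levelled fit for $e$ has level one and denominator $q$.* To see this, insert $p=\mathcal K(\cdot,x_j)$ in (4) and (5). Both $q$ and the denominator of the levelled fit give positive eigenvectors of the positive matrix $(\mathcal K(x_j,x_i)\sigma_ie_i)_{j,i}$. The claim follows from Perron's theorem.

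The next lemma turns the least-squares problem into the computation of an operator norm from $L^2$ to $L^4$.

**Lemma 9.** *Let $\xi$ have weights $w_i>0$ on $Y$. Put $W_i=\sigma_i^2/w_i$ and $\Phi(p)=\sum W_i\,p(x_i)^4$. Then*
$$\frac1{T(\xi)}=\max_{\|p\|=1}\Phi(p).$$
*Up to sign, the maximizers are the normalized denominators of the best fits, and this correspondence is one-to-one.*

*Proof.* Denote the maximum by $M$. For a normalized denominator $q$, equation (4) and the Cauchy-Schwarz inequality give
$$1\le\Phi(q)\int r^2d\xi .$$
Hence $T(\xi)\ge1/M$. If a rival attains $1/M$, then $q$ is a maximizer, and the equality case determines $r$ on $Y$.

Conversely, let $q$ be a maximizer and put $a_i=W_iq(x_i)^3$. The Lagrange condition is $Mq=\sum a_i\mathcal K(\cdot,x_i)$. For $\tilde q=\sum|a_i|\mathcal K(\cdot,x_i)$, Hölder's inequality gives
$$\|\tilde q\|^2=\sum|a_i|\tilde q(x_i)\le M^{3/4}\Phi(\tilde q)^{1/4}\le M\|\tilde q\| .$$
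Thus $\|\tilde q\|\le\|Mq\|$. Since $\mathcal K>0$, no two $a_i$ have opposite signs, and we may assume that $q>0$ on $Y$.

Now (5) holds with $e_i=\sigma_iq(x_i)^2/(Mw_i)$. The resulting rival has objective value $\sum w_ie_i^2=1/M$. ∎

Define
$$\rho_n(\mu)=\inf_Y\ \min_{x,x'\in Y}\frac{\mathcal K(x,x')}{\sqrt{\mathcal K(x,x)\mathcal K(x',x')}} .$$

**Theorem 10 (Criterion for Regularity).** *All informative designs are regular if and only if $\rho_n(\mu)\ge1/2$. In that case all their local minimizers are global.*

*Proof.* Let $\rho_n(\mu)\ge1/2$. We verify the hypothesis of Lemma 8. Write $\mathcal K_{ji}=\mathcal K(x_j,x_i)$. By (1) and (4), the denominator of a stationary rival satisfies
$$q(x_j)=a\sum_i\mathcal K_{ji}W_i\,q(x_i)^3 .$$
Let $\tilde q$ belong to a second stationary rival, and put $d_i=\log(\tilde q/q)(x_i)$. Let $d$ be largest at $j$ and smallest at $l$. The function
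$$F(s)=\log\frac{\sum_i\mathcal K_{ji}W_iq(x_i)^3e^{3sd_i}}{\sum_i\mathcal K_{li}W_iq(x_i)^3e^{3sd_i}}$$
is bounded and analytic on $\mathbb R$, and $F(1)-F(0)=\operatorname{osc}d$.

We have $F'(s)=3\sum(\pi_i-\pi_i')d_i$ for two probability vectors with $\pi_i/\pi_i'$ proportional to $\mathcal K_{ji}/\mathcal K_{li}$. This ratio varies by a factor of at most $4$. So a set of $\pi'$-probability $m$ has $\pi$-probability at most $4m/(1+3m)\le m+1/3$. Consequently $F'\le\operatorname{osc}d$.

Equality must then hold on $[0,1]$, and by analyticity on $\mathbb R$. Since $F$ is bounded, $\operatorname{osc}d=0$. The denominators are proportional, and by (1) and (4) the rivals coincide.

Now let $\rho_n(\mu)<1/2$. For some reference, two normalized kernel functions $u,u'$ enclose an angle $\vartheta\in(\pi/3,\pi/2)$. Then
$$m:=\max_{\|p\|=1}\tfrac12\big(\langle u,p\rangle^4+\langle u',p\rangle^4\big)>\cos^4(\vartheta/2),$$
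because $\cos^4(\vartheta/2+t)+\cos^4(\vartheta/2-t)$ has positive second derivative at $t=0$.

For $s\in[0,1]$ and a small $\varepsilon>0$, consider
$$\Phi_s(p)=s\langle u,p\rangle^4+(1-s)\langle u',p\rangle^4+\varepsilon\sum_ip(x_i)^4 .$$
Up to a factor, this is the form $\Phi$ of a design on $Y$. Using the reflection that exchanges $u$ and $u'$, we see that $\max\Phi_s\ge m$.

If all these designs were regular, the maximizer $p_s$ that is positive on $Y$ would be unique, and hence continuous in $s$. It is close to $u'$ at $s=0$ and close to $u$ at $s=1$. So $\langle u,p_s\rangle=\langle u',p_s\rangle$ for some $s$. There $\Phi_s(p_s)\le\cos^4(\vartheta/2)+O(\varepsilon)<m$, a contradiction. ∎

**Theorem 11 (Universal Threshold).** *Fix any $n\ge1$. All informative designs are regular for all admissible $\mu$ if and only if*
$$\kappa\le7+4\sqrt3 .$$

*Proof.* By (2), the quotient defining $\rho_n$ equals $\mathbb EZ/\sqrt{\mathbb EZ^2}$. Here $Z=(x-\tau)/(x'-\tau)$, and $\tau=\tau_l$ with probability proportional to $b_l/(x-\tau_l)^2$. The variable $Z$ lies in an interval $[z,\kappa z]$ with $z>0$. From $\mathbb E(Z-z)(\kappa z-Z)\ge0$ we obtain
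$$(1+\kappa)z\,\mathbb EZ\ge\mathbb EZ^2+\kappa z^2\ge2\sqrt\kappa\,z\sqrt{\mathbb EZ^2}.$$
Hence $\rho_n(\mu)\ge2\sqrt\kappa/(1+\kappa)$.

Both inequalities are equalities for $x=\gamma$, $x'=\delta$ and a suitable law on $\{\alpha,\beta\}$. If $\mu$ has $n+1$ atoms including $\alpha$ and $\beta$, these atoms are the $\tau_l$. By choosing their masses we can prescribe any positive $b_l$. Therefore
$$\inf_\mu\rho_n(\mu)=\frac{2\sqrt\kappa}{1+\kappa}.$$
This is at least $1/2$ exactly when $\sqrt\kappa\le2+\sqrt3$. ∎

### 3.3 Exponential Models

Assume (Exp), and write $|I|$ and $|\mathcal X|$ for the lengths of the intervals. We use the positive symmetric function $H(\tau;Y)$ of Theorem 22. For a reference $Y$, let $Y^\circ=Y\setminus\{x_0,x_{2n}\}$.

**Lemma 12.** *Let $|I||\mathcal X|\le\sqrt n$, $\tau\in I^{2n}$ and $\tau'\in I^{2n-2}$. Then*
$$R(t)=\frac{H((\tau,t);Y)}{H((\tau',t);Y^\circ)}$$
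*varies on $I$ by a factor of at most $e^{2/3}$.*

*Proof.* Consider $H$ in dimension $m$, with first argument $s\in I^m$. Let $\mathbb E$ refer to the probability measure proportional to its integrand. Then $\partial_{s_j}\log H=\mathbb EA_{jj}$.

By invariance of Haar measure, the derivative of $A_{jl}\exp(\sum s_iA_{ii})$ in the direction $[B,A]$ has integral zero for skew-Hermitian $B$. By complex linearity this holds for every $B$. The matrix unit with index $(j,l)$ gives
$$\mathbb E(A_{jj}-A_{ll})=(s_j-s_l)\,\mathbb E|A_{jl}|^2 .$$
The sum $\sum_{l\ne j}|A_{jl}|^2$ is the variance of a distribution on $\mathcal X$, so it is at most $|\mathcal X|^2/4$. Summing over $l$ shows that $\mathbb EA_{jj}$ differs from the mean eigenvalue of $A$ by at most $|I||\mathcal X|^2/(4m)$.

The means of $Y$ and $Y^\circ$ differ by at most $|\mathcal X|/(2n+1)$. Hence
$$|I|\,|(\log R)'|\le\frac{\sqrt n}{2n+1}+\frac n4\Big(\frac1{2n+1}+\frac1{2n-1}\Big)\le\frac23 .\qquad∎$$

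**Theorem 13 (Regularity for Exponential Sums).** *If $|I||\mathcal X|\le\sqrt n$, then every informative design is regular and all its local minimizers are global.*

*Proof.* Fix a reference. We show that the map from $\log e$ to the vector $\log c$ of the levelled fit is a contraction with respect to $\operatorname{osc}$. The proof has three parts.

*Dependence of $c$ on the zeros.* For $\tau\in I^{2n}$, expanding the determinant in Theorem 22 gives
$$P_\tau(t):=\prod_l(t-\tau_l)\,H((\tau,t);Y)=\sum_i(-1)^ic_i(\tau)e^{x_it},$$
where $c_i(\tau)$ is a positive constant times $H(\tau;Y\setminus\{x_i\})$. Put $m_l(i)=\partial_{\tau_l}\log c_i$.

For every real $m$, the function $(\partial_{\tau_l}-m)P_\tau$ has at least $2n-1$ zeros. By Theorem 21, $m_l(i)-m$ changes sign at most once in $i$. So $m_l$ is monotone.

Let $a_l=m_l(0)-m_l(2n)$. Shifting all $\tau_l$ by a common amount shows that $\sum_la_l=x_{2n}-x_0$. Let $\hat\tau$ be $\tau$ without $\tau_l$. The Desnanot-Jacobi identity, applied to the rows $\tau_l,t$ and the columns $x_0,x_{2n}$, gives
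$$c_{2n}(\tau)c_0(\hat\tau,t)-c_0(\tau)c_{2n}(\hat\tau,t)=C_Y\,(t-\tau_l)\,H((\tau,t);Y)\,H(\hat\tau;Y^\circ).$$
Let $t\to\tau_l$. We find that $a_l$ equals $H((\tau,\tau_l);Y)H(\hat\tau;Y^\circ)$ times a factor independent of $l$. Thus all $a_l$ are positive.

Moreover, $a_l/a_{l'}=R(\tau_l)/R(\tau_{l'})$, where $\tau'$ omits $\tau_l$ and $\tau_{l'}$. Lemma 12 gives $a_l\le e^{2/3}|\mathcal X|/(2n)$.

Now take $\tau=(t_1,t_1,\dots,t_n,t_n)$, $P=P_\tau$ and $M_j(i)=\partial_{t_j}\log c_i$. Then $\operatorname{osc}M_j=2a_{2j}$, so
$$\sum_j(\operatorname{osc}M_j)^2\le e^{2/3}|\mathcal X|^2/n. \tag{6}$$

*A lower bound for the coefficients of a levelled fit.* Let $\tau'$ omit both copies of $t_j$, and put
$$P_j(t)=\prod_{l\ne j}(t-t_l)^2\,H((\tau',t);Y^\circ).$$
Its coefficients have the signs $(-1)^{i-1}$, $1\le i\le2n-1$, which are opposite to those of $r(x_i)$. Hence $\int P_j\,d\mu<v_jP_j(t_j)$. Since $P=(t-t_j)^2RP_j$, Lemma 12 yields
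$$N:=\int P\,d\mu\le\tfrac12e^{2/3}|I|^2\,v_jP''(t_j). \tag{7}$$

*The contraction.* Move $\log e$ with velocity $d$. Then $\dot r(x_i)=r(x_i)(d_i+\dot s/s)$. Use the probabilities $c_i|r(x_i)|/N$ on the indices $i$.

Pairing $\dot r=-\dot g$ with the coefficients of $P$ shows that $d+\dot s/s$ has mean zero. The function $\partial_{t_j}P$ vanishes at every $t_l$. Its derivative there is $-P''(t_j)$ for $l=j$ and zero otherwise. Pairing with its coefficients therefore gives
$$v_jP''(t_j)\,\dot t_j=N\operatorname{Cov}(M_j,d).$$
A covariance is bounded in modulus by a quarter of the product of the oscillations. By (6) and (7), the velocity of $\log c$ has oscillation at most
$$\sum_j|\dot t_j|\operatorname{osc}M_j\le\frac{e^{4/3}|I|^2|\mathcal X|^2}{8n}\operatorname{osc}d\le\frac12\operatorname{osc}d .$$

By (1), a stationary rival is a levelled fit with $\log e=\log c-\log w$ up to a constant. The contraction allows only one such rival. Lemma 8 completes the proof. ∎

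Combining these results with Lemmas 5 and 7 and Proposition 6 addresses both difficulties raised in [15].

**Corollary 14.** *Assume (Rat) with $\kappa\le7+4\sqrt3$, or (Exp) with $|I||\mathcal X|\le\sqrt n$.*

1. *For every informative design, the best fit is unique and is the only local minimizer.*
2. *Its squared residual has exactly one local maximum on each of its $2n+1$ nodal intervals.*
3. *We have $T^*=E^2$. The only T-optimal design is $\xi^C$, which has $\dim\Theta_2+1$ support points.*

## 4 Thresholds for Rational Models of High Order

Throughout this section we assume (Rat). We fix $\mu$ and suppose that its absolutely continuous part has a positive density almost everywhere on $I$.

### 4.1 The Threshold for All Designs

Let $\chi$ map $\overline{\mathbb C}\setminus I$ conformally onto the unit disc, with $\chi(\infty)=0$ and $\chi>0$ on $\mathcal X$. Put
$$S(x,x')=\frac1{1-\chi(x)\chi(x')} .$$

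**Lemma 15.** *For any sequence of references $Y_n$, with kernels $\mathcal K_n$, there are polynomials $p_n>0$ on $\mathcal X$ such that*
$$S_n(x,x'):=\frac{\mathcal K_n(x,x')}{p_n(x)p_n(x')}\longrightarrow S(x,x')\quad\text{in }C^1(\mathcal X^2).$$

*Proof.* Use Theorem 23 with $\Omega_n=\omega$. By the Christoffel-Darboux formula, $\mathcal K_n(x,x')/(p_{n,n}(x)p_{n,n}(x'))$ is a positive multiple of the divided difference of $p_{n,n+1}/p_{n,n}$. This divided difference converges, on a complex neighborhood of $\mathcal X^2$, to that of $1/\chi$. The latter equals $4S/|I|$. Rescaling $p_{n,n}$ gives the claim. ∎

**Theorem 16.** *If $\kappa<97+56\sqrt3$, then for all large $n$ every informative design is regular. If $\kappa>97+56\sqrt3$, then for all large $n$ some informative design is not regular.*

*Proof.* We have $\operatorname{artanh}\chi(x)=\frac14\log\frac{x-\alpha}{x-\beta}$. The normalized kernel of $S$ is $1/\cosh(\operatorname{artanh}\chi(x)-\operatorname{artanh}\chi(x'))$. Since Lemma 15 holds for every sequence of references,
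$$\rho_n(\mu)\longrightarrow1/\cosh(\tfrac14\log\kappa).$$
This limit equals $1/2$ at $\kappa=(2+\sqrt3)^4=97+56\sqrt3$. Apply Theorem 10. ∎

### 4.2 The Limit of the Chebyshev Design

Let $\xi_n$ be the Chebyshev design of order $n$. From now on $r$, $E$, $\omega$ and $q$ belong to $g^*$ and $Y^*$, with $\|q\|=1$. By (4),
$$w_i=E\sigma_iq(x_i)^2,\qquad\langle q,p\rangle=\int\frac pq\,d\xi_n. \tag{8}$$
Lemma 9 becomes
$$\frac{E^2}{T(\xi_n)}=\max_{\|p\|=1}\int\Big(\frac pq\Big)^4d\xi_n. \tag{9}$$
So the duality $T^*=E^2$ holds exactly when $p\mapsto p/q$ is a contraction into $L^4(\xi_n)$. We now identify the limit of this map.

Let $Q(z)=(z-\alpha)(z-\beta)(z-\gamma)(z-\delta)$. Let $\xi_\infty$ be the design with density proportional to $|Q|^{-1/2}$, and put
$$\vartheta(x)=\pi\,\xi_\infty([\gamma,x]),\qquad h=\pi\,\frac{\int_\beta^\gamma|Q|^{-1/2}dx}{\int_\gamma^\delta|Q|^{-1/2}dx}=\pi\,\frac{\mathbf K(\sqrt{1/\kappa})}{\mathbf K(\sqrt{1-1/\kappa})}.$$
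Here $\mathbf K$ is the complete elliptic integral of the first kind, as a function of the modulus. Thus $h$ decreases strictly with $\kappa$. We define $\kappa_*$ by
$$\cosh2h=3,\quad\text{that is,}\quad h=\log(1+\sqrt2).$$
Numerically, $\kappa_*\approx4562$.

**Lemma 17.** *The designs $\xi_n$ converge weakly to $\xi_\infty$. There is a constant $C$ such that, for large $n$,*
$$\omega^2/q^4\le C\,(E^2-r^2)\quad\text{on }\mathcal X. \tag{10}$$

*Proof.* By (3) and (8),
$$D_n(z):=\frac{rq^2}{\omega}(z)=\int\frac{\pi_n(dt)}{z-t}+\int\frac{\xi_n(dx)}{x-z},$$
where $\pi_n=q^2\mu/\omega$ is a probability measure. We determine the limit of $D_n$ from its behavior near the two intervals. Fix $z_0\in(\beta,\gamma)$.

*Near $I$.* Let $Z$ be the monic polynomial whose roots are the $2n$ zeros of $r$. As in (3),
$$\frac{rqp}{Z}(z)=\int\frac{qp}{Z}\,\frac{\mu(dt)}{z-t},\qquad p\in\mathcal P_n .$$
Expansion at infinity shows that $q$ is orthogonal to $\mathcal P_{n-1}$ with respect to $\mu/Z$. By Theorem 23, the Cauchy transform $C_n$ of the normalized measure $q^2\mu/Z$ tends to $((z-\alpha)(z-\beta))^{-1/2}$.

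Now $D_n=U_nC_n$, where $U_n$ is a positive multiple of $Z/\omega$. The roots of $Z$ and $\omega$ interlace. So $U_n(z)=\int(x-z)^{-1}d\nu_n$ for a positive measure $\nu_n$ on $\mathcal X$. Evaluation at $z_0$ bounds its mass. Thus the $U_n$ are locally uniformly bounded on $\mathbb C\setminus\mathcal X$.

*Near $\mathcal X$.* Define the polynomials of degree $2n$
$$\omega_+=(z-x_0)(z-x_{2n})\prod_{j=1}^{n-1}(z-x_{2j})^2,\qquad\omega_-=\prod_{j=1}^n(z-x_{2j-1})^2 .$$
Their roots are zeros of $r-E$ and $r+E$, respectively, with at least these multiplicities. If $\ell$ is the leading coefficient of $q$, the argument for (3) gives
$$A_n:=\frac{(r-E)q^2}{\omega_+}=\int\frac{q^2}{\omega_+}\frac{\mu(dt)}{z-t}-E\ell^2,\qquad B_n:=\frac{(r+E)q^2}{\omega_-}=\int\frac{q^2}{\omega_-}\frac{\mu(dt)}{z-t}+E\ell^2 .$$
Their product is
$$A_nB_n=(1-E^2/r^2)\,D_n^2\,(z-x_0)(z-x_{2n}). \tag{11}$$

For $z\in(\beta,\gamma)$, partial fractions give $\omega(z)\sum\sigma_i\ge\gamma-z$. Using $1/E=\sum\sigma_iq(x_i)^2$, we obtain
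$$\frac{r(z)}E=D_n(z)\,\omega(z)\sum_i\sigma_i\frac{q(x_i)^2}{q(z)^2}\ge\frac{\gamma-z}{z-\alpha}\Big(\frac{\gamma-\alpha}{z-\alpha}\Big)^{2n}\longrightarrow\infty. \tag{12}$$

On a compact subset of $\mathbb C\setminus I$, positivity gives $|B_n|\le CB_n(z_0)$. Next, $r\le E$ implies $A_n\ge0$ on $[x_0,x_{2n}]$. Since $A_n$ decreases on $(\beta,\infty)$, we have $A_n(\gamma)\ge0$. If $m_n$ is the mass of $q^2\mu/\omega_+$, it follows that
$$E\ell^2\le Cm_n,\qquad A_n(z_0)\ge A_n(z_0)-A_n(\gamma)\ge m_n/C .$$
Hence also $|A_n|\le CA_n(z_0)$ on the compact set. By (11) and (12), the products $A_nB_n$ are locally uniformly bounded on $\mathbb C\setminus I$.

*The limit.* Take any subsequence along which $\pi_n$, $\xi_n$, $U_n$ and $A_nB_n$ converge and $(x_0,x_{2n})\to(\gamma',\delta')$. Let $D=\lim D_n$. Then $D^2(z-\alpha)(z-\beta)=\lim U_n^2$ extends holomorphically across $I$. By (11), (12) and the identity theorem, $D^2(z-\gamma')(z-\delta')=\lim A_nB_n$ extends across $\mathcal X$. So
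$$D^2(z-\alpha)(z-\beta)(z-\gamma')(z-\delta')$$
is entire. It is bounded because $D=O(z^{-2})$, and it is positive at $z_0$. It is therefore a constant $C_0>0$.

It follows that $A_nB_n\to C_0/((z-\alpha)(z-\beta))$ uniformly on $\mathcal X$. If $x_0$ or $x_{2n}$ were interior to $\mathcal X$, then $r-E$ would have a double zero there and $A_n$ would vanish. Hence $x_0=\gamma$ and $x_{2n}=\delta$ for large $n$.

Now (11) gives (10). Stieltjes inversion applied to $D^2=C_0/Q$ identifies the limit of $\xi_n$. Every subsequence contains one of the kind just considered, so both claims hold for the full sequence. ∎

**Lemma 18.** *The kernels $G_n(x,x')=\mathcal K_n(x,x')/(q(x)q(x'))$ are uniformly Lipschitz. They converge uniformly on $\mathcal X^2$ to the strictly positive kernel*
$$G(x,x')=1+2\sum_{m\ge1}\frac{\cos m\vartheta(x)\,\cos m\vartheta(x')}{\cosh2mh}.$$

*Proof.* We first show that $G$ is a rescaling of $S$. For a suitable $c>0$, the function $\zeta(z)=\exp(c\int_z^\gamma Q^{-1/2})$ maps $\overline{\mathbb C}\setminus(I\cup\mathcal X)$ conformally onto the annulus $1<|\zeta|<e^h$. Its boundary values on $\mathcal X$ are $e^{\pm i\vartheta}$. Hence $\zeta+1/\zeta$ maps $\overline{\mathbb C}\setminus I$ conformally onto the interior of an ellipse. In particular, $\cos\vartheta$ is analytic on $\mathcal X$.

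Equip the Hardy space of $\overline{\mathbb C}\setminus I$ with the boundary measure $d\arg\zeta/2\pi$. Polynomials in $\zeta+1/\zeta$ are dense in this space. So the functions $1$ and $\zeta^m+\zeta^{-m}$ form an orthogonal basis, with squared norms $1$ and $2\cosh2mh$. The reproducing kernel on $\mathcal X^2$ is therefore $G$.

In the coordinate $\chi$, the boundary measure has a positive analytic density on the unit circle, symmetric under conjugation. Write it as $|O|^2$ with $O$ outer and positive on $(-1,1)$. Multiplication by $O$ is an isometry onto the usual Hardy space. Thus
$$G(x,x')=b(x)S(x,x')b(x'),\qquad b=1/(O\circ\chi)>0 .$$

Similarly, $G_n(x,x')=b_n(x)S_n(x,x')b_n(x')$ with $b_n=p_n/q>0$. Inserting $p=\mathcal K_n(\cdot,x)$ in (8) gives
$$b_n(x)\int S_n(x,x')b_n(x')\,\xi_n(dx')=1 .$$
By Lemma 15, this equation bounds $b_n$ above and away from zero, and makes the $b_n$ uniformly Lipschitz.

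Write a uniform limit point of $(b_n)$ as $ab$. By Lemma 17,
$$a(x)\int G(x,x')a(x')\,\xi_\infty(dx')=1,$$
whereas $\int G(x,x')\,\xi_\infty(dx')=1$. If $a$ were not constant, evaluation at its maximum would give $\max a\cdot\min a<1$. Evaluation at its minimum would give the opposite inequality. Hence $a=1$ and $b_n\to b$. ∎

### 4.3 The Threshold for the T-optimal Design

**Theorem 19 (Sharp Threshold for T-optimal Designs).** *Write $T_n^*$ and $E_n$ for the values of order $n$.*

1. *If $\kappa<\kappa_*$, then for all large $n$ we have $T_n^*=E_n^2$. The only T-optimal design is the Chebyshev design, with the weights (8), and it is regular.*
2. *If $\kappa>\kappa_*$, then $\limsup_{n\to\infty} T_n^*/E_n^2<1$. In particular, for all large $n$ no T-optimal design is regular.*

*Proof.* For the first part, put $\varrho=3/\cosh2h<1$. By Lemma 9 and Proposition 6, it suffices to show that $\pm q$ are the only maximizers in (9) for large $n$.

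Suppose this fails for infinitely many $n$. Write another maximizer as $aq+bp^\perp$, where $p^\perp$ is a unit vector orthogonal to $q$, $a^2+b^2=1$ and $b\ne0$. Put $u_n=p^\perp/q$. By (8), $\int u_n\,d\xi_n=0$. So the inequality $\int(a+bu_n)^4d\xi_n\ge(a^2+b^2)^2$ becomes
$$\int\big(6a^2u_n^2+4ab\,u_n^3+b^2u_n^4\big)\,d\xi_n\ge2a^2+b^2. \tag{13}$$

The orthogonal complement of $q$ has the kernel $\mathcal K_n(x,x')-q(x)q(x')$. For every finite signed measure $\eta$ on $\mathcal X$, we therefore have
$$\Big(\int u_n\,d\eta\Big)^2\le\iint(G_n-1)\,d\eta\,d\eta .$$
By Lemma 18, the $u_n$ are bounded and equicontinuous. Pass to a subsequence along which $(a,b)$ converges and $u_n\to u$ uniformly. Testing with cosine polynomials times $\xi_\infty$ shows that
$$u=\sum_{m\ge1}\hat u_m\sqrt2\cos m\vartheta,\qquad\sum_{m\ge1}\hat u_m^2\cosh2mh\le1 .$$

Since $\cosh2mh\ge(\cosh2h)^m\ge3^m/\varrho$, we get $\sum3^m\hat u_m^2\le\varrho$. Theorem 24 gives $\int(a+bu)^4d\xi_\infty\le(a^2+\varrho b^2)^2$ for all real $a,b$. Subtract $a^4$ and divide by $b^2$ to obtain
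$$\int\big(6a^2u^2+4ab\,u^3+b^2u^4\big)\,d\xi_\infty\le2\varrho a^2+\varrho^2b^2 .$$
By continuity this also holds for $b=0$. It contradicts the limit of (13).

For the second part, let $\cosh2h<3$. Suppose that $T_n^*/E_n^2\to1$ along a subsequence. We may assume that T-optimal designs $\eta_n$ converge weakly to some $\eta$. Since $T_n^*\le\int r^2d\eta_n$,
$$\int(1-r^2/E^2)\,d\eta_n\longrightarrow0. \tag{14}$$
We construct rivals that fit too well under $\eta_n$.

Fix a positive Lipschitz function $e$ on $\mathcal X$, and let
$$\Lambda_n=\max_{\|p\|=1}\int e\,(p/q)^2\,d\xi_n .$$
These numbers lie between $\min e$ and $\max e\cdot\max G_n$. For a maximizer $p$, the function $u=p/q$ satisfies
$$\Lambda_nu(x)=\int G_n(x,x')\,e(x')u(x')\,\xi_n(dx').$$
By Perron's theorem we may take $u>0$. Lemma 18 and the normalization $\int eu^2d\xi_n=\Lambda_n$ show that $u$ is bounded above and away from zero, and is Lipschitz, uniformly in $n$.

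The Lagrange condition for $p$ is (5), with $p$ in place of $q$ and $e_i=E\,e(x_i)/\Lambda_n$. So some rival has denominator $p$ and a residual $\tilde r$ equal to $er/\Lambda_n$ on $Y^*$. Apply (3) to this rival, with $q$ as the test polynomial, and subtract $euD_n/\Lambda_n$. For $x\in\mathcal X\setminus Y^*$ we get
$$\Big[\Big(\tilde r-\frac{er}{\Lambda_n}\Big)\frac{uq^2}{\omega}\Big](x)=\int\frac{pq}{\omega}\frac{\mu(dt)}{x-t}-\frac{(eu)(x)}{\Lambda_n}\int\frac{\pi_n(dt)}{x-t}+\frac1{\Lambda_n}\int\frac{(eu)(x')-(eu)(x)}{x'-x}\,\xi_n(dx').$$
All three terms on the right are uniformly bounded. By (10),
$$|\tilde r-er/\Lambda_n|\le C\sqrt{E^2-r^2}\quad\text{on }\mathcal X .$$
Together with (14), this gives $T_n^*/E^2\le\Lambda_n^{-2}\int e^2d\eta_n+o(1)$. Hence
$$\limsup\Lambda_n^2\le\int e^2\,d\eta. \tag{15}$$

The trial polynomial $q$ now gives $(\int e\,d\xi_\infty)^2\le\int e^2d\eta$. Take $e=1+\varepsilon f$ with $f$ Lipschitz and $\varepsilon$ small of either sign. The first-order terms show that $\eta=\xi_\infty$.

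Next, let $p^\perp$ be the normalization of the polynomial
$$q(x)\int(G_n(x,x')-1)\cos\vartheta(x')\,\xi_n(dx').$$
It is orthogonal to $q$. By Lemmas 17 and 18, $p^\perp/q$ tends uniformly to $u_*=\sqrt{2/\cosh2h}\,\cos\vartheta$. Choose a small $b\neq0$, and put $a=\sqrt{1-b^2}$ and $e=(a+bu_*)^2$. Then
$$m:=\int e^2d\xi_\infty=1+\Big(\frac6{\cosh2h}-2\Big)b^2+O(b^4)>1 .$$
The trial polynomial $aq+bp^\perp$ gives $\liminf\Lambda_n\ge m$. So (15) yields $m^2\le m$, a contradiction.

The statement on regularity follows from Proposition 6. ∎

In [15], a design is called $\varepsilon$-T-optimal if its fitted residual satisfies $\max_{\mathcal X}r^2-T(\xi)\le\varepsilon$. The left side is always at least $E^2-T^*$. This gives the following consequence.

**Corollary 20.** *If $\kappa>\kappa_*$, there is $c>0$ such that, for all large $n$, no design is $\varepsilon$-T-optimal with $\varepsilon<cT_n^*$, whichever best fit is selected.*

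## 5 Examples

### Michaelis-Menten Model

The first test problem of [15] discriminates $y/(1+y)+0.1y$ from $Vy/(K+y)$, with $y\in[0.001,5]$ and $(V,K)\in[10^{-3},5]^2$. In our coordinates,
$$n=1,\qquad\mu=\delta_{-1}+0.1\,\delta_0,\qquad I=[-1,0],\qquad\mathcal X=[0.2,1000].$$
Hence $\kappa=6/1.001$, and Corollary 14 applies.

The different parameter box does not affect the best fits. It is contained in an enlarged $\Theta_2$ of the kind discussed after Lemma 7. Each best fit for an informative design, and each levelled fit, interpolates at two concentrations $y_1,y_2\in(0,5]$. This gives
$$V=\frac{(11+y_1)(11+y_2)}{100}\in[1.21,2.56],\qquad K=\frac{11+y_1+y_2+y_1y_2}{10}\in[1.1,4.6],$$
so these fits lie in the box.

Thus every informative design of this benchmark is regular, and its T-optimal design is unique. If $y_i$ now denote its three support points, its weights are
$$w_i\ \propto\ \frac{(K+y_i)^2}{y_i\prod_{j\ne i}|y_i-y_j|}.$$
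For the points $0.386$, $2.596$, $5$ and the value $K\approx2.15$ reported in [15], the formula gives $0.390$, $0.390$, $0.220$. The weights computed there are $0.3906$, $0.3896$, $0.2198$.

### Heterogeneous Binding Sites

Let the concentrations and the constants $K$ both range over $[K_0,BK_0]$. Then $\kappa=(1+B)^2/(4B)$, and the three thresholds are approximately
$$B=53.7,\qquad B=774,\qquad B=1.8\cdot10^4 .$$
Suppose that the sites have a positive density and that $n$ is large. Over a range of four decades, some informative designs are irregular, but the T-optimal design is regular. Over five decades, no T-optimal design is regular.

## 6 Conclusion

For rational mixtures, the regularity assumption of T-optimal design is governed by one cross ratio, and we have located three sharp thresholds. Below the first, regularity holds for every order and every mixture, and the sub-problems of 2-ADAPT-MD reduce to local minimization and unimodal searches. Above the third, no T-optimal design of high order is regular. A certificate of optimality must then combine several fits. Exponential sums behave differently: on fixed ranges, all informative designs are regular as soon as $n\ge|I|^2|\mathcal X|^2$.

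Some questions remain open. Theorems 16 and 19 do not decide the critical values of $\kappa$, and they give no explicit bound on $n$. We do not claim that the condition of Theorem 13 is sharp. Nor have we described the T-optimal designs for $\kappa>\kappa_*$.

## Appendix A: Results Used from the Literature

**Theorem 21 (Variation Diminishing Property [13, 14]).** *Let $k$ be $e^{xt}$, or one of $(x-t)^{-1}$ and $(x-t)^{-2}$ on the region $t<x$. Integrate $k$ in either variable against a non-zero finite signed measure with compact support and at most $m$ sign changes. The resulting function of the other variable has at most $m$ zeros, counted with multiplicity. For distinct $t_j$, the functions $k(\cdot,t_j)$ and $\partial_tk(\cdot,t_j)$ together form a Chebyshev system.*

**Theorem 22 (Harish-Chandra-Itzykson-Zuber Formula [19]).** *For $\tau,Y\in\mathbb R^m$, put*
$$H(\tau;Y)=\int_{U(m)}\exp\Big(\sum_j\tau_jA_{jj}\Big)\,dU,\qquad A=U\operatorname{diag}(Y)U^*,$$
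*where $dU$ is normalized Haar measure. With a constant $C_m>0$,*
$$\det(e^{\tau_jY_l})_{j,l}=C_m\,H(\tau;Y)\prod_{j<l}(\tau_l-\tau_j)(Y_l-Y_j).$$

**Theorem 23 (Orthogonal Polynomials with Varying Measures [8]).** *Let $\mu$ be a finite positive measure on $I$ with $\mu'>0$ almost everywhere. Let $\Omega_n$ be polynomials of degree $2n$ or $2n+1$ that are positive on $I$ and have all their roots in a fixed compact interval disjoint from $I$. Let $p_{n,m}$ be the orthonormal polynomial of degree $m$ for $\mu/\Omega_n$, with positive leading coefficient. Then, with $\chi$ as in Section 4.1,*
$$\frac{p_{n,n+1}}{p_{n,n}}\to\frac1\chi\quad\text{locally uniformly on }\mathbb C\setminus I,\qquad\frac{p_{n,n}^2\,\mu(dt)}{\Omega_n}\to\frac{dt}{\pi\sqrt{(t-\alpha)(\beta-t)}}\quad\text{weakly}.$$

**Theorem 24 (Hypercontractivity on the Circle [17]).** *The Poisson operator of radius $1/\sqrt3$ is a contraction from $L^2$ to $L^4$ of the circle with normalized measure. Equivalently,*
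$$\|F\|_4^2\le\sum_{m\in\mathbb Z}3^{|m|}\,|\hat F(m)|^2 .$$
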